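\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\cube}[1]{\mathbb{F}_2^{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rlin}{\mathcal{R}_{\mathrm{lin}}}
\newcommand{\RD}{\mathcal{R}_{\mathrm{Del}}}
\newcommand{\Umid}{U_{\mathrm{mid}}}
\newcommand{\Fmid}{F_{\mathrm{mid}}}
\newcommand{\Uhi}{U_{\mathrm{hi}}}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\artanh}{artanh}

\title{An Explicit Bound Below Delsarte's Optimum\\
for Binary Linear Codes of Relative Distance Near $1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The LP bounds of 1977 on the rate of binary codes were improved in 2026, and the exact rate of Delsarte's linear program is now known. We go below that rate by an explicit margin for binary \emph{linear} codes of relative distance $1/4\le\delta\le0.27$. At $\delta=1/4$ the first LP bound is $0.3546$ and Delsarte's optimum is $0.3496$; we prove that linear codes have asymptotic rate less than $0.347$. The proof bounds the weight enumerator at complex points by Gauss sums, and uses this bound in a contour integral of the MacWilliams identity.
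\end{abstract}

\section{Introduction}

Let $A(n,d)$ be the largest size of a subset of $\cube{n}$ with all pairwise Hamming distances at least $d$. Let $A_{\mathrm{lin}}(n,d)$ be the largest size of a linear subspace with this property. The rate vs.\ distance problem asks for
\[
\mathcal{R}(\delta)\coloneqq\limsup_{n\to\infty}\frac{\log_2A(n,\lfloor\delta n\rfloor)}{n},
\qquad
\Rlin(\delta)\coloneqq\limsup_{n\to\infty}\frac{\log_2A_{\mathrm{lin}}(n,\lfloor\delta n\rfloor)}{n}.
\]
For $0<\delta<1/2$ both are at least $1-H(\delta)$ by the Gilbert--Varshamov bound, where $H$ is the binary entropy. In the other direction, the first LP bound of McEliece, Rodemich, Rumsey and Welch \cite{MRRW} states that
\begin{equation}\label{eq:first}
\mathcal{R}(\delta)\le M(\delta)\coloneqq H\bigl(1/2-\sqrt{\delta(1-\delta)}\bigr).
\end{equation}
Linial and Loyfer \cite{LL} gave an elementary proof of it.

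Both bounds of \cite{MRRW} were improved in 2026 \cite{OpenAI,AG,GJL}. Salmon \cite{Salmon} then determined the exponent $\RD(\delta)$ of Delsarte's linear program \cite{Delsarte}, which is the best bound that the program can give. At $\delta=1/4$ the values are as follows \cite{Barg,Salmon}.
\begin{center}
\begin{tabular}{lc}
first LP bound \cite{MRRW} & $0.35458$\\
second LP bound \cite{MRRW} & $0.35371$\\
OpenAI \cite{OpenAI}; mixed-qubit bound of \cite{AG} & $0.35038$\\
first honeycomb level \cite{GJL} & $0.34963$\\
optimum of Delsarte's program \cite{Salmon} & $0.34960$
\end{tabular}
\end{center}
We know of no published bound on $\Rlin$ that is smaller than $\RD$. We prove the following.

\begin{theorem}\label{thm:main}
Binary linear codes satisfy $\Rlin(1/4)<0.347$, and
\[
\Rlin(\delta)\le
\begin{cases}
M(\delta)-0.0064 & \text{if } 0.25\le\delta\le0.26,\\
M(\delta)-0.0052 & \text{if } 0.26\le\delta\le0.27.
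\end{cases}
\]
\end{theorem}

Throughout this range $\RD(\delta)>M(\delta)-0.005$ (see Section~\ref{sec:related}), so each of these bounds is out of reach of Delsarte's program. At $\delta=1/4$ we gain $0.0026$ over its optimum. For comparison, the whole gap between the second LP bound and that optimum is $0.0041$. The proof uses linearity, and we claim no new bound for nonlinear codes.

\section{Preliminaries}

We work with natural logarithms and write $h\coloneqq H\ln2$. A vector of $\cube{n}$ is identified with its support. The \emph{bias} of a word of weight $w$ is $\alpha_w\coloneqq1-2w/n$.

Let $C\le\cube{n}$ be a linear code. Let $a_w$ be the \emph{fraction} of its words that have weight $w$, and let $B_j$ be the \emph{number} of words of weight $j$ in $C^\perp$. The MacWilliams identity reads
\[
F(z)\coloneqq\sum_wa_w(1-z)^w(1+z)^{n-w}=\sum_jB_jz^j .
\]
For real $|\tau|<1$ we have $(1-\tau)^w(1+\tau)^{n-w}=\exp(n\ell_{\alpha_w}(\tau))$, where
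\[
\ell_\alpha(\tau)\coloneqq\tfrac{1+\alpha}2\ln(1+\tau)+\tfrac{1-\alpha}2\ln(1-\tau).
\]
We use the following facts freely:
\[
\ell_\alpha'(\tau)=\frac{\alpha-\tau}{1-\tau^2},\qquad
\partial_\alpha\ell_\alpha(\tau)=\artanh\tau,\qquad
\ell_\alpha(\tau)\le\alpha\tau,\qquad
\ell_\alpha(\alpha)\ge\frac{\alpha^2}2 .
\]

For complex $|y|<1$ put
\[
z(y)\coloneqq\frac{2y}{1+y^2},\qquad\tau(y)\coloneqq\frac{2\operatorname{Re}y}{1+|y|^2},
\]
\[
P_w(y)\coloneqq(1-y)^{2w}(1+y)^{2(n-w)},\qquad E_j(y)\coloneqq(2y)^j(1+y^2)^{n-j}.
\]
In the variable $y$ the MacWilliams identity becomes
\begin{equation}\label{eq:macw}
G(y)\coloneqq(1+y^2)^nF(z(y))=\sum_wa_wP_w(y)=\sum_jB_jE_j(y).
\end{equation}
This variable is convenient because
\begin{equation}\label{eq:modulus}
|P_w(y)|=(1+|y|^2)^n\exp\bigl(n\ell_{\alpha_w}(\tau(y))\bigr).
\end{equation}

\section{Upper Bound on $\Rlin$ through Contour Integrals}\label{sec:recipe}

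In this section we derive a constraint on $G$ from linearity. We then give a general recipe that turns it into a bound on the rate.

Let $\dis(C)$ be the probability that two independent uniform words of $C$ have disjoint supports, and let
\[
N(y)\coloneqq2|1+2iy+y^2|^2+16|y|^2 .
\]

\begin{proposition}\label{prop:gauss}
For every linear code $C$ and every complex $z$,
\[
|F(z)|^2\le\bigl(2|1+iz|^2+4|z|^2\bigr)^n\dis(C).
\]
Consequently $|G(y)|^2\le N(y)^n\dis(C)$.
\end{proposition}

\begin{proof}
For a bit $x_j$ we have $1+z(-1)^{x_j}=(1+iz)+(1-i)z\,(-i)^{x_j}$. Multiplying over the coordinates and averaging over $x\in C$ gives
\[
F(z)=\sum_{I\subseteq[n]}(1+iz)^{n-|I|}\bigl((1-i)z\bigr)^{|I|}\sigma_I,
\qquad\sigma_I\coloneqq\E_{x\in C}(-i)^{|x\cap I|}.
\]
By Cauchy--Schwarz, $|F(z)|^2\le(|1+iz|^2+2|z|^2)^n\sum_I|\sigma_I|^2$. Expand the squares and put $a=x+x'$. Since $C$ is linear, $a$ and $x$ are independent and uniform in $C$. Hence
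\begin{align*}
\sum_I|\sigma_I|^2=\E_{x,x'}\prod_j\bigl(1+i^{x_j'-x_j}\bigr)
&=\E_a\,2^{n-|a|}\,\E_x\prod_{j\in a}\bigl(1+i(-1)^{x_j}\bigr)\\
&=\E_a\,2^{n-|a|}\sum_{b\in C^\perp,\ b\subseteq a}i^{|b|}.
\end{align*}
The last sum runs over the dual of the projection of $C$ to the coordinates in $a$, so it has $2^{|a|}\Pr_x[x\cap a=\emptyset]$ terms. Therefore $\sum_I|\sigma_I|^2\le2^n\dis(C)$.
\end{proof}

Since $2|1+iz|^2+4|z|^2=\frac43+6|z-\frac i3|^2$, we also have
\begin{equation}\label{eq:Nlower}
N(y)\ge\tfrac43|1+y^2|^2 .
\end{equation}

Clearly $\dis(C)\ge1/|C|$. If the distance is at least $n/4$ and the weight distribution is not much larger than binomial, this is close to the truth.

\begin{proposition}\label{prop:disjoint}
Let $C$ be linear with distance at least $n/4$. Suppose that $m\ge1$ and that $a_w\le m\exp(-n\alpha_w^2/2)$ for $0<w\le n/2$. Then
\[
\dis(C)\le m\,e^{0.0056n+o(n)}/|C| .
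\]
\end{proposition}

\begin{proof}
The codewords disjoint from a given word of weight $w$ form a code of length $n-w$. Thus
\[
|C|\dis(C)\le1+\sum_{w\ge n/4}a_w\,A(n-w,\lceil n/4\rceil).
\]
The terms with $w>n/2$ contribute $O(n)$ by Plotkin's bound. For the other terms put $\alpha=\alpha_w\in[0,1/2]$ and $\nu=\alpha/(1+\alpha)\le1/3$. By \eqref{eq:first},
\[
\tfrac1n\ln A(n-w,\lceil n/4\rceil)\le\tfrac{1+\alpha}2h(q)+o(1),
\qquad q=\tfrac12\bigl(1-\sqrt{1-\nu^2}\bigr)\le0.2575\,\nu^2 .
\]
The error is uniform in $w$, because the left side is monotone in $w$ and the main term is continuous. Now use $h(q)\le q\ln(e/q)$ and $\ln(1/\nu)\le\ln6-1+1/(6\nu)$. They give
\[
\tfrac{1+\alpha}2h(q)\le0.5074\,\frac{\alpha^2}{1+\alpha}+0.043\,\alpha\le\frac{\alpha^2}2+0.0056 .
\]
The last inequality says that $\frac12\alpha^3-0.0504\alpha^2-0.0374\alpha+0.0056\ge0$. It holds because on $[0,1/2]$ this cubic exceeds $\frac12(\alpha-0.195)^2(\alpha+0.2892)$.
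\end{proof}

We turn to the recipe. The idea is to multiply \eqref{eq:macw} by the $n$-th power of a test function $\phi$ and integrate around the origin. Proposition~\ref{prop:gauss} makes $G$ small near two points of the imaginary axis, and this allows $\phi$ to have poles there.

The data are as follows.
\begin{itemize}
\item Radii $0<r_0<r_1<\rho<1$ such that $2r_0/(1-r_0^2)\le z(r_1)$ and $\epsilon\coloneqq z(\rho)<3/4$, and a number $\lambda_0\in(0,1)$.
\item A set $D\subset\{r_1<|y|<\rho\}$ that is symmetric in both axes and avoids the real axis. It consists of two closed Jordan domains with analytic boundaries, one in each half-plane.
\item A possibly multivalued function $\phi$, positive on the real axis. Some power $\phi^{n_0}$ must be even and holomorphic in $0<|y|<1$, apart from poles in the interior of $D$.
\end{itemize}
Put $\psi(y)\coloneqq(1+y^2)\phi(y)$ and
\[
X_\lambda(y)\coloneqq|z(y)|^\lambda|\psi(y)|,\qquad
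Y_\alpha(y)\coloneqq(1+|y|^2)\,e^{\ell_\alpha(\tau(y))}|\phi(y)| .
\]
Then $|E_j\phi^n|=X_{j/n}^n$ and $|P_w\phi^n|=Y_{\alpha_w}^n$, and $Y_{-\alpha}(y)=Y_\alpha(-y)$. Primes denote derivatives along the real axis.

We call the data \emph{feasible for $R$} if the following conditions hold, where $\lambda$ ranges over $[0,\lambda_0]$ and $\alpha$ over $[\epsilon,1]$.
\begin{enumerate}
\item[(F1)] $\psi(\rho)=1$ and $\psi'(\rho)=0$. Moreover $|\phi(y)|<\phi(\rho)$ for non-real $y$ with $|y|=\rho$.
\item[(F2)] $X_{\lambda_0}'(r_0)=0$, $\ Y_{3/4}'(r_1)<0$, and $Y_1<e^R$ on $[r_0,r_1]$.
\item[(F3)] There is $\eta>0$ such that for $r_0\le r\le\rho$ and $y=re^{i\theta}\notin\operatorname{int}D$,
\[
X_\lambda(y)\le X_\lambda(r)\,e^{-\eta\sin^2\theta},\qquad Y_\alpha(y)\le Y_\alpha(r)\,e^{-\eta(1-\cos\theta)} .
\]
\item[(F4)] $N(y)|\phi(y)|^2<e^{R-0.0056}$ for $y\in\partial D$ with $\operatorname{Im}y>0$.
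\item[(F5)] $X_\lambda(y)<z(|y|)^\lambda$ and $Y_\alpha(y)<\min_{[r_0,\rho]}Y_\alpha$ for $y\in\partial D$.
\end{enumerate}

\begin{proposition}\label{prop:recipe}
If there are data feasible for $R$, then $\Rlin(\delta)\le R/\ln2$ for every $\delta\in[1/4,1/2)$ with $1-2\delta<\epsilon$.
\end{proposition}

\begin{proof}
Suppose not. After shortening a bounded number of coordinates, we obtain arbitrarily long linear codes with $n_0\mid n$, distance at least $\delta n$ and size at least $2e^{Rn}$. Such a code has at most one word of weight above $7n/8$, and a subcode of index at most two avoids that word. So we may assume that $|C|\ge e^{Rn}$ and that all biases are at least $-3/4$. Write $\Phi=\phi^n$. The symbol $\lesssim$ hides factors polynomial in $n$.

\medskip\noindent\emph{Saddle points.}
The functions $\ln X_\lambda$ and $\ln Y_\alpha$ are harmonic near the positive real axis. By (F3), their second derivatives with respect to $\ln r$ are therefore at least $\eta$ on $[r_0,\rho]$. Together with (F1) and (F2), this has three consequences.
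\begin{itemize}
\item $\psi=X_0\ge1$ on $[r_0,\rho]$.
\item For $0\le\lambda\le\lambda_0$ we have $X_\lambda'(r_0)\le0\le X_\lambda'(\rho)$. So $X_\lambda$ has a unique critical point in $[r_0,\rho]$.
\item For $\epsilon\le\alpha\le3/4$ we have $Y_\alpha'(r_1)<0\le Y_\alpha'(\rho)$. So $Y_\alpha$ has a unique critical point in $(r_1,\rho]$. It is bounded away from $r_1$, and it equals $\rho$ when $\alpha=\epsilon$.
\end{itemize}
Fix a positive $\epsilon_1\in(1-2\delta,\epsilon)$ close to $\epsilon$. By the implicit function theorem, $Y_\alpha$ also has a critical point $r$ near $\rho$ when $\epsilon_1\le\alpha<\epsilon$. If $\epsilon_1$ is close enough to $\epsilon$, then still $Y_\alpha<Y_\alpha(r)$ on $\partial D$, and (F3) still holds for this pair $(\alpha,r)$ with a smaller $\eta$. For (F3), use the continuity of the second derivative near $\theta=0$ and compactness elsewhere.

\medskip\noindent\emph{Terms and their contours.}
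Call $w$ \emph{heavy} if $-3/4\le\alpha_w<-\epsilon_1$. Write \eqref{eq:macw} as $\sum U=0$, where $U$ runs over the $O(n)$ terms below. Each term is assigned a radius $r(U)$.
\begin{center}
\begin{tabular}{ll}
term $U$ & radius $r(U)$\\\hline
$B_jE_j$, for $j\le\lambda_0n$ & the critical point of $X_{j/n}$\\
$-a_wP_w$, for heavy $w$ & the critical point of $Y_{|\alpha_w|}$\\\hline
$-a_0P_0$ & $r_0$\\
$\Uhi\coloneqq\sum_{j>\lambda_0n}B_jE_j$ & $r_0$\\
$-\Umid\coloneqq-\sum_{|\alpha_w|\le\epsilon_1}a_wP_w$ & $\rho$
\end{tabular}
\end{center}
The first two rows are the \emph{main terms}, and the last three are the \emph{error terms}. Let $\Gamma_r$ be the oriented boundary of $\{|y|<r\}\setminus D$. Its length is bounded. Put
\[
\|U\|\coloneqq\max_{\Gamma_{r(U)}}|U\Phi|,\qquad L\coloneqq\max_U\|U\| .
\]
The term $j=0$ shows that $L\ge1$. We will prove that the error terms have norm $e^{-\Omega(n)}L$, and that the main terms cannot cancel each other.

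\medskip\noindent\emph{Values on the real axis.}
Call a real number $y_*$ \emph{regular} if $r_0<|y_*|<\rho$ and $|y_*|$ differs from every $r(U)$ by at least $n^{-3}$. Every real point with modulus in $[r_0,\rho]$ is within $O(n^{-2})$ of a regular one. The integrals of $U\Phi/(y-y_*)$ over a small circle about $0$ sum to zero. Move each of them to its contour $\Gamma_{r(U)}$. The residue theorem gives
\begin{equation}\label{eq:cauchy}
\Bigl|\sum_{r(U)<|y_*|}U(y_*)\Bigr|=\Bigl|\sum_{r(U)>|y_*|}U(y_*)\Bigr|\lesssim\frac{L}{\Phi(y_*)} .
\end{equation}

Let $\Fmid(\tau)\coloneqq\sum_{|\alpha_w|\le\epsilon_1}a_w\exp(n\ell_{\alpha_w}(\tau))$. We claim that
\begin{equation}\label{eq:mid}
\Fmid(\tau)\lesssim L\qquad\text{for }|\tau|\le\epsilon .
\end{equation}
The heavy terms are non-positive on the real axis. So the second sum in \eqref{eq:cauchy}, divided by $(1+y_*^2)^n$, yields
\[
\Fmid(z(y_*))\lesssim\frac L{\psi(y_*)^n}+\sum_{j\le\lambda_0n:\ r(B_jE_j)>|y_*|}B_j|z(y_*)|^j .
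\]
Since $\psi\ge1$ and $z$ is increasing, the $j$-th summand is at most $\|B_jE_j\|\le L$. Moving $\tau$ by $O(n^{-2})$ changes $\Fmid$ by a bounded factor. This proves \eqref{eq:mid} for $|\tau|\ge z_0\coloneqq z(r_0)$. For $|\tau|\le z_0$, the inequalities $B_j\ge0$ give
\[
\Fmid(\tau)\le F(\tau)\le F(z_0)\le a_0(1+z_0)^n+\Fmid(z_0)+1 .
\]
The final $1$ accounts for the heavy words, for which $\ell_{\alpha_w}(z_0)\le0$. Also $a_0(1+z_0)^n\le e^{-Rn}Y_1(r_0)^n\le1$. The claim follows.

\medskip\noindent\emph{The error terms.}
By (F2) and (F3), $\|a_0P_0\|\le e^{-Rn}Y_1(r_0)^n=e^{-\Omega(n)}$.

Next take a regular $y_*\in[r_1,r_1+O(n^{-2})]$. The first sum in \eqref{eq:cauchy} consists of $\Uhi$, $-a_0P_0$ and some non-negative terms $B_jE_j$. Hence $\Uhi(y_*)\Phi(y_*)\lesssim L+e^{-Rn}Y_1(y_*)^n\lesssim L$. On $|y|=r_0$ we have $|z(y)|\le z(r_1)\le z(y_*)$. Comparing term by term and using (F3),
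\[
\|\Uhi\|\le\Bigl(\frac{X_{\lambda_0}(r_0)}{X_{\lambda_0}(y_*)}\Bigr)^n\Uhi(y_*)\Phi(y_*)\le e^{-\Omega(n)}L ,
\]
because $r_0$ is the strict minimum of $X_{\lambda_0}$ on $[r_0,\rho]$.

The contour of $\Umid$ consists of the circle $|y|=\rho$ and of $\partial D$. On the circle, \eqref{eq:modulus} gives
\[
|\Umid(y)\Phi(y)|\le\bigl(|\phi(y)|/\phi(\rho)\bigr)^n\Fmid(\tau(y)).
\]
If $|\tau(y)|\le(\epsilon+\epsilon_1)/2$, the first factor is $e^{-\Omega(n)}$ by (F1). Otherwise the formula for $\ell_\alpha'$ gives $\Fmid(\tau(y))\le e^{-\Omega(n)}\Fmid(\pm\epsilon_1)$, with the sign of $\tau(y)$. In both cases \eqref{eq:mid} bounds the product by $e^{-\Omega(n)}L$.

On $\partial D$ write $\Umid=G-a_0P_0-\sum_{w\text{ heavy}}a_wP_w$. By (F5), each subtracted term, multiplied by $\Phi$, has modulus at most $e^{-\Omega(n)}$ times its own norm. It remains to treat $G$. Taking $\tau=\alpha_w$ in \eqref{eq:mid} shows that Proposition~\ref{prop:disjoint} applies with $m\lesssim L$. Proposition~\ref{prop:gauss} and (F4) now give
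\[
|G\Phi|^2\le\bigl(N|\phi|^2\bigr)^n\,L\,e^{(0.0056-R)n+o(n)}\le e^{-\Omega(n)}L^2
\]
on the upper half of $\partial D$. The lower half follows by conjugation. Thus $\|\Umid\|\le e^{-\Omega(n)}L$. In particular, for large $n$ the maximum $L$ is attained by a main term.

\medskip\noindent\emph{The main terms.}
Define
\[
\mathcal I(U)\coloneqq\frac1{2\pi i}\oint_{\Gamma_{r(U)}}U(y)\Phi(y)\Bigl(y+\frac{r_0}2\Bigr)\frac{dy}y .
\]
Each $\mathcal I(U)$ is a residue at $0$, so $\sum_U\mathcal I(U)=0$.

Let $U$ be a main term with radius $r$. By (F5) and $\psi\ge1$, the part of $\Gamma_r$ that lies on $\partial D$ contributes $e^{-\Omega(n)}\|U\|$. By (F3), the rest is dominated by the points $\pm r$ if $U=B_jE_j$, and by the point $-r$ if $U$ is heavy. These are saddle points. At angular distance $\theta$ from such a point,
\[
U\Phi=\pm\|U\|\exp\bigl(-n\sigma\theta^2/2+O(n|\theta|^3)\bigr),\qquad\eta\le\sigma\le O(1).
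\]
Laplace's method gives $\mathcal I(U)=(c_U+o(1))\|U\|/\sqrt{2\pi n\sigma}$, uniformly in $U$, where
\[
c_U=
\begin{cases}
(r_0/2+r)+(-1)^j(r_0/2-r) & \text{if }U=B_jE_j,\\
r-r_0/2 & \text{if }U=-a_wP_w .
\end{cases}
\]
In all cases $c_U\ge r_0/2$. So the main terms contribute $\Omega(L/\sqrt n)$ to $\sum_U\mathcal I(U)$. The error terms contribute at most $e^{-\Omega(n)}L$ in modulus. The sum cannot vanish, a contradiction.
\end{proof}

\section{The Proof}

We now construct feasible data. Choose a row of the following table and a rational $p$ in its range.
\begin{center}
\begin{tabular}{c|c|ccccc}
row & $p$ & $c$ & $K$ & $\mu$ & $k$ & $\gamma$\\\hline
I & $0.067$ & $0.65$ & $4$ & $0.0178$ & $0.62$ & $0.00529$\\
II & $[0.0613,\,0.067]$ & $0.70$ & $3.5$ & $0.0158$ & $0.66$ & $0.00445$\\
III & $[0.056,\,0.0614]$ & $0.77$ & $3$ & $0.0146$ & $0.705$ & $0.00361$
\end{tabular}
\end{center}
Put
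\[
V=\frac p{1-p},\quad b=\frac{1-c}{1+c},\quad\kappa=kV^3,\quad\iota=10^{-7},\quad t=p-\mu b+2\kappa+\iota .
\]
Write $\zeta=y^2/V$, $\xi=|\zeta|$ and $\beta(\zeta)=(1+c\zeta)/(\zeta+c)$. The test function is
\begin{equation}\label{eq:phi}
\phi(y)\coloneqq(1-p)\,\zeta^{-t}\,\beta(\zeta)^\mu\exp\bigl(\kappa(\zeta-1/\zeta)+\iota(\zeta-1)\bigr).
\end{equation}
The exponents $t$ and $\mu$ are rational, so a power of $\phi$ is single-valued. The factor $\beta^\mu$ exploits linearity. The term with $\iota$ only serves to make some inequalities strict.

The radii are $\rho=\sqrt V$, $r_1=V$ and $r_0=\sqrt{0.979}\,V$. They correspond to $\xi=1$, $\xi=V$ and $\xi=\xi_0\coloneqq0.979V$. They satisfy $2r_0/(1-r_0^2)\le z(r_1)$, and $\epsilon=2\sqrt{p(1-p)}$. Finally, let $D\coloneqq\{y:|\beta(\zeta)|\ge K\}$. In the $\zeta$-plane this is the disc with diameter $[-\xi_+,-\xi_-]$, where $\xi_\pm=(Kc\pm1)/(K\pm c)$. In every row,
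\begin{equation}\label{eq:ranges}
\begin{gathered}
0.0593<V<0.0719,\quad0<t<p,\quad\kappa<0.00025,\quad\mu b<0.057p,\\
\mu\ln K<0.37p,\quad0.47<\xi_\pm<0.88,\quad0.033<V\xi_\pm<0.06 .
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:feasible}
For a suitable $\lambda_0$, these data are feasible for $R=h(p)-\gamma$.
\end{proposition}

\begin{proof}
\emph{Condition (F1).}
We have $\psi(\rho)=(1+V)(1-p)=1$, and the choice of $t$ gives $\psi'(\rho)=0$. On $|\zeta|=1$ we have $|\phi|=(1-p)\exp(\iota(\operatorname{Re}\zeta-1))$.

\medskip\noindent\emph{Condition (F2).}
On the positive axis define
\begin{align*}
\lambda(r)\coloneqq-\frac{d\ln\psi}{d\ln z}
=2\,\frac{1+r^2}{1-r^2}\Bigl[p-\frac{r^2}{1+r^2}&-\frac{\mu bc(1-\xi)^2}{(c+\xi)(1+c\xi)}\\
&-\frac{\kappa(1-\xi)^2}\xi+\iota(1-\xi)\Bigr].
\end{align*}
For $r_0\le r\le r_1$ the bracket lies between $p-1.73V^2-\mu b$ and $p-1.5V^2$. Hence
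\[
1.6p\le\lambda(r)\le2.021(p-1.5V^2)<0.12 .
\]
Set $\lambda_0\coloneqq\lambda(r_0)$, so that $X_{\lambda_0}'(r_0)=0$. With $z=z(r)$,
\[
\frac{d\ln Y_\alpha}{d\ln z}=\frac{z(\alpha-z)}{1-z^2}-\lambda(r).
\]
For $\alpha=3/4$ and $r=r_1$ the first term is below $1.4p$, so $Y_{3/4}'(r_1)<0$. For $\alpha=1$ and $r\in[r_0,r_1]$ it equals $2r/(1+r)^2\ge1.978p(1-p)>\lambda(r)$. So $Y_1$ increases on $[r_0,r_1]$, and we only have to bound $Y_1(r_1)$. Substituting $\zeta=V$ gives $\ln Y_1(r_1)\le h(p)-g+2\iota$, where
\[
g\coloneqq\mu\Bigl(b\ln\frac1V-\ln\beta(V)\Bigr)+k\Bigl(V^2-V^4-2V^3\ln\frac1V\Bigr).
\]
In rows II and III, $dg/dV\ge0.96kV-\mu b(1/V-3)>0$. It therefore suffices to evaluate $g$ at the smallest $p$ of each row:
\[
g=0.005300\ldots\ \text{(I)},\qquad g=0.004475\ldots\ \text{(II)},\qquad g=0.003615\ldots\ \text{(III)}.
\]
Each value exceeds $\gamma+2\iota$.

\medskip\noindent\emph{Condition (F3).}
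Let $y=re^{i\theta}$, $z=z(r)$, $s=\sin^2\theta$ and $q=1-\cos\theta$. Then
\[
\ln\frac{|\phi(y)|}{\phi(r)}=\Delta-2\iota\xi s,\qquad
\Delta\coloneqq\mu\ln\frac{|\beta(\zeta)|}{\beta(\xi)}+2\kappa s\Bigl(\frac1\xi-\xi\Bigr).
\]
If $\cos\theta<0$, then $X_\lambda(y)=X_\lambda(-y)$ and $Y_\alpha(y)\le Y_\alpha(-y)e^{-2\epsilon z|\cos\theta|}$. So we may assume $\cos\theta\ge0$, and then $q\le s\le2q$. We have $|1+y^2|^2=(1+r^2)^2(1-z^2s)$ and $\lambda_0<0.12$. Also, for $\alpha\ge\epsilon$,
\[
\ell_\alpha(z)-\ell_\alpha(z\cos\theta)\ge\int_{z\cos\theta}^z(\epsilon-\tau)\,d\tau .
\]
The term $-2\iota\xi s$ supplies $\eta$. It is thus enough to prove
\begin{equation}\label{eq:angular}
\text{(a)}\ \ \Delta\le0.44z^2s,\qquad\qquad\text{(b)}\ \ \Delta\le z(\epsilon-z)q+\tfrac12z^2q^2 .
\end{equation}
For the right sides we use
\begin{gather*}
z^2=\frac{4V\xi}{(1+V\xi)^2}\ge3.7p\xi,\\
z(\epsilon-z)=4p(\sqrt\xi-\xi)\frac{1-V\sqrt\xi}{(1+V\xi)^2}\ge3.2p(\sqrt\xi-\xi).
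\end{gather*}
For the left side we use
\begin{equation}\label{eq:beta}
\frac{|\beta(\zeta)|^2}{\beta(\xi)^2}
=\frac{1-4c\xi s/(1+c\xi)^2}{1-4c\xi s/(c+\xi)^2}
=1+\frac{4c\xi s(1-c^2)(1-\xi^2)}{(1+c\xi)^2|\zeta+c|^2}.
\end{equation}

\emph{Case 1: $\xi_0\le\xi\le0.4$.} The logarithm of \eqref{eq:beta} is convex in $s$. Comparing with $s=1$ gives $\Delta\le2s\xi J(\xi)$, where
\[
J(\xi)\coloneqq\mu\,\frac{\artanh(\xi/c)-\artanh(c\xi)}\xi+\frac\kappa{\xi^2}.
\]
So (a) and (b) follow from
\[
J(\xi)\le0.88V(1-2V\xi)\qquad\text{and}\qquad4\xi J(\xi)\le3.2p(\sqrt\xi-\xi).
\]
In both inequalities the left side is convex in $\xi$, as its series shows, and the right side is concave. Only the endpoints need checking. There the inequalities follow from $J(0.4)<0.0217$ and
\[
\frac{J(\xi_0)}V\le\frac{1.007\mu}V\Bigl(\frac1c-c\Bigr)+\frac k{0.958}<0.870<0.88(1-2V\xi_0).
\]

\emph{Case 2: $\xi\ge0.4$ and $s\le3/4$.} Now $|\zeta+c|^2\ge c\xi$ and $(1+c\xi)^2\ge1+\xi$. By \eqref{eq:beta},
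\[
\Delta\le\bigl(2\mu(1-c^2)+7\kappa\bigr)s(1-\xi)\le0.4ps(1-\xi).
\]
This gives (a) at once. It gives (b) because $s\le2q$ and $1+\sqrt\xi\le4\sqrt\xi$.

\emph{Case 3: $\xi\ge0.4$ and $s>3/4$.} Outside the interior of $D$ we have $|\beta(\zeta)|\le K$, and $\beta(\xi)\ge1$. So $\Delta\le\mu\ln K+4.2\kappa<0.39p$. The right side of (a) is at least $0.48p$. Since $q>1/2$, the right side of (b) is at least $1.6p(\sqrt\xi-\xi)+0.46p\xi\ge0.46p$.

\medskip\noindent\emph{Condition (F4).}
Let $y=re^{i\theta}\in\partial D$ with $u\coloneqq\operatorname{Im}y>0$, and put $v\coloneqq r^2=V\xi$. By \eqref{eq:ranges}, $|\sin2\theta|\le(\xi_+-\xi_-)/(\xi_++\xi_-)<0.304$. As $\operatorname{Re}\zeta<0$, it follows that $|\cos\theta|<0.16$ and $\omega\coloneqq\sin\theta>0.98$. Expanding $N$ gives
\begin{align}
N(y)&=2(1+v)^2+24v-8u^2-8u(1-v)\label{eq:Nuv}\\
&=2+(28-8\omega^2)v+2v^2-8\omega(v^{1/2}-v^{3/2}).\notag
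\end{align}
By \eqref{eq:phi}, it suffices to show that
\begin{align*}
S\coloneqq h(p)-\gamma-0.0056&-2\ln(1-p)+2t\ln\xi\\
&-2\mu\ln K-2\kappa(1/\xi_--\xi_-)-\ln N(y)
\end{align*}
is positive. We reduce this to finitely many evaluations.

First fix $\zeta$ and vary $p$. For fixed $\omega\in[0.98,1]$ and $0.033\le v\le0.06$ we have $N>1$, $0<\partial_vN<8$ and $\partial_v^2N>130$. Hence $\ln N$ is increasing and convex in $v$, and so it is convex in $p$. The function $h(p)-2\ln(1-p)$ is concave. The convex function $\kappa$ enters $S$ with a negative coefficient, and the remaining terms are affine. So $S$ is concave in $p$, and we may assume that $p$ is an endpoint of its range.

Now fix $p$ and vary $y$. Put $v_\pm=V\xi_\pm$. The point $y^2$ lies on the circle with diameter $[-v_+,-v_-]$, which means that
\[
2u^2=\frac{(v+v_-)(v+v_+)}{v_-+v_+}.
\]
Thus $u$ is a concave function of $v\in[v_-,v_+]$. It lies above its chord
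\[
\bar u(v)=\frac{v+\sqrt{v_-v_+}}{\sqrt{v_-}+\sqrt{v_+}} .
\]
Replacing $u$ by $\bar u$ in \eqref{eq:Nuv} gives a quadratic $Q(v)\ge N(y)$, with equality at $v_\pm$. We have $e^SN(y)=\Lambda v^{2t}$ for a constant $\Lambda>0$. So it is enough to prove that $W(v)\coloneqq\Lambda v^{2t}-Q(v)$ is positive.

Since $0<2t<1$, the derivative $W'$ is convex. If $W'(v_+)<0$, then the set where $W'<0$ is an interval ending at $v_+$, and $W$ attains its minimum at $v_-$ or $v_+$. At these points $W$ has the sign of $S$. The following evaluations, in which $S_\pm$ is the value of $S$ at $y=i\sqrt{v_\pm}$, finish the verification. The values of $\ln N$ are rounded.
\begin{center}
\begin{tabular}{cc|cc|ccc}
row & $p$ & $\ln N(i\sqrt{v_-})$ & $\ln N(i\sqrt{v_+})$ & $S_->$ & $S_+>$ & $W'(v_+)<$\\\hline
I & $0.067$ & $0.22917$ & $0.29018$ & $0.0002$ & $0.0007$ & $-0.13$\\
II & $0.0613$ & $0.22891$ & $0.28151$ & $0.0004$ & $0.0021$ & $-0.01$\\
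II & $0.067$ & $0.23203$ & $0.30626$ & $0.0169$ & $0.0024$ & $-0.9$\\
III & $0.056$ & $0.22954$ & $0.27493$ & $0.0020$ & $0.0003$ & $-0.19$\\
III & $0.0614$ & $0.23391$ & $0.29874$ & $0.0181$ & $0.0014$ & $-1.2$
\end{tabular}
\end{center}

\medskip\noindent\emph{Condition (F5).}
Let $y\in\partial D$. Since $R<0.2415$, (F4) and \eqref{eq:Nlower} give $\ln|\psi(y)|<-0.025$. Therefore
\[
\ln\frac{X_\lambda(y)}{z(|y|)^\lambda}\le0.12\ln\frac{1+V}{1-V}-0.025<0 .
\]
Next, $|\tau(y)|\le0.16\epsilon<z(r_0)$. By \eqref{eq:phi} and \eqref{eq:ranges},
\begin{align*}
\ln Y_\epsilon(y)&\le p(\xi-1-\ln\xi)+\mu\ln K+\kappa/\xi+0.16\epsilon^2\\
&<0.61p+0.16\epsilon^2<\epsilon^2/2\le\ln Y_\epsilon(\rho).
\end{align*}
As in the proof of Proposition~\ref{prop:recipe}, (F1) and (F3) imply that $\rho$ minimizes $Y_\epsilon$ on $[r_0,\rho]$. This settles $\alpha=\epsilon$. The case $\alpha>\epsilon$ follows from $Y_\alpha=Y_\epsilon\exp((\alpha-\epsilon)\artanh\tau)$ and $\tau(y)<z(r_0)$.
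\end{proof}

To conclude, let $p(\delta)=1/2-\sqrt{\delta(1-\delta)}$. The condition $1-2\delta<\epsilon$ of Proposition~\ref{prop:recipe} says that $p>p(\delta)$. We have
\[
p(0.25)=0.06698\ldots,\qquad p(0.26)=0.06136\ldots,\qquad p(0.27)=0.05604\ldots
\]
By Propositions~\ref{prop:recipe} and~\ref{prop:feasible}, row I gives
\[
\Rlin(1/4)\le\frac{h(0.067)-0.00529}{\ln2}<\frac{0.240520}{\ln2}<0.347 .
\]
In rows II and III, let $p$ decrease to $p(\delta)$ through rational values. This gives $\Rlin(\delta)\le M(\delta)-\gamma/\ln2$ on $[0.25,0.26]$ and on $[0.26,0.27]$, respectively. Since $0.00445/\ln2>0.0064$ and $0.00361/\ln2>0.0052$, Theorem~\ref{thm:main} follows.

\section{Related Work}\label{sec:related}

The closest result is Salmon's \cite[Theorem 1.1]{Salmon}. Let $\mathbf K,\mathbf E$ be the complete elliptic integrals of modulus $m\in(0,1)$, and let $\mathbf K'$ be the complementary integral. For $\delta>1/2-1/\pi$, his formula is
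\[
\delta=\frac12-\frac{\mathbf E-(1-m^2)\mathbf K}{\pi m},\qquad
\RD(\delta)=\frac12-\frac1{\ln2}\Bigl(\frac{\ln m}4+\frac{(1-m^2)\mathbf K\mathbf K'}{2\pi}\Bigr).
\]
His Table 1 gives $\RD(1/4)=0.34959895$. Differentiating and applying Legendre's relation yields $\RD'(\delta)=-m\mathbf K'/\ln2$. So $\RD$ is convex on this branch, and its slope at $1/4$, where $m\approx0.8735$, exceeds $-2.12$. Hence $\RD(\delta)\ge0.349598-2.12(\delta-1/4)$ for $\delta\ge1/4$. The convex function $M$ exceeds this line by less than $0.005$ at $\delta=0.25$ and at $\delta=0.27$. This justifies the comparison made after Theorem~\ref{thm:main}.

Salmon's lower bound on Delsarte's program also studies a transform in the complex plane, through an obstacle problem for subharmonic functions. The upper bounds of \cite{OpenAI,AG,GJL} come from moving subspaces or quantum channels; see \cite{Barg} for a comparison of the first two. In \eqref{eq:phi}, the factor $\zeta^{-t}$ alone corresponds to the first LP bound. The factor with $\kappa$ recovers part of the gain found in those works, and $\beta^\mu$ is what takes us past Delsarte's optimum.

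Coregliano, Jeronimo and Jones \cite{CJJ}, and Loyfer and Linial \cite{LL2}, introduced LP hierarchies that exploit linearity through tuples of codewords. The proof of Proposition~\ref{prop:gauss} takes a pair of codewords and applies the Fourier transform to one of them, as the partial Fourier constraints of \cite{LL2} do. Squaring a Gauss sum is classical. Expanding a product of phases into quadratic phases is the stabilizer decomposition used to simulate quantum circuits, as in Bravyi and Gosset \cite{BG}. Gauss sums also appear in the finite-length LP bounds of Kang and Xiong \cite{KX} for codes that meet their dual trivially.

Rains \cite{Rains} bounded self-dual codes by deriving linear relations on the weight distribution and finding the signs of their coefficients by the saddle point method. Proposition~\ref{prop:recipe} follows that plan, with Proposition~\ref{prop:gauss} in place of self-duality. The use of a weighted Cauchy formula as in \eqref{eq:cauchy} goes back to Carleman.

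\begin{thebibliography}{99}

\bibitem{AG} O.~Alrabiah and V.~Guruswami. Binary code rate bounds via classical--quantum channels. arXiv:2608.09347, 2026.

\bibitem{Barg} A.~Barg. Comments on the recent improvements of the MRRW bounds. arXiv:2609.01860, 2026.

\bibitem{BG} S.~Bravyi and D.~Gosset. Improved classical simulation of quantum circuits dominated by Clifford gates. \emph{Phys. Rev. Lett.} 116:250501, 2016.

\bibitem{CJJ} L.~N. Coregliano, F.~G. Jeronimo and C.~Jones. A complete linear programming hierarchy for linear codes. In \emph{ITCS}, 2022.

\bibitem{Delsarte} P.~Delsarte. An algebraic approach to the association schemes of coding theory. \emph{Philips Res. Rep. Suppl.} 10, 1973.

\bibitem{GJL} W.~Gay, F.~G. Jeronimo and L.~Liu. The honeycomb framework for code bounds. arXiv:2608.20287, 2026.

\bibitem{KX} M.-H. Kang and M.~Xiong. Linear programming bounds for binary and ternary LCD codes. arXiv:2609.08662, 2026.

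\bibitem{LL} N.~Linial and E.~Loyfer. An elementary proof of the first LP bound on the rate of binary codes. arXiv preprint, March 2023.

\bibitem{LL2} E.~Loyfer and N.~Linial. New LP-based upper bounds in the rate-vs.-distance problem for binary linear codes. \emph{IEEE Trans. Inform. Theory} 69, 2023.

\bibitem{MRRW} R.~J. McEliece, E.~R. Rodemich, H.~Rumsey and L.~R. Welch. New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities. \emph{IEEE Trans. Inform. Theory} 23:157--166, 1977.

\bibitem{OpenAI} OpenAI. \emph{Ten Advances in Mathematics and Theoretical Computer Science}, Chapter 2, 2026.

\bibitem{Rains} E.~M. Rains. New asymptotic bounds for self-dual codes and lattices. \emph{IEEE Trans. Inform. Theory} 49, 2003. arXiv:math/0104145.

\bibitem{Salmon} A.~Salmon. The rate of the Delsarte bound for binary codes and spheres. arXiv:2610.21263, 2026.

\end{thebibliography}

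\end{document}
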